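# A Bertsimas–Sim Theorem for Min-Max-Min Robustness with Discrete Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-max-min robust optimization, $K$ solutions are prepared and the cheapest one is used after the costs are revealed. Under discrete budgeted uncertainty, an adversary raises up to $\Gamma$ of the costs. For $K=1$, the theorem of Bertsimas and Sim expresses the worst case through a single sum over the items. For $K\ge2$ the underlying duality fails, and the known dynamic program stores a number of deviations that grows with $\Gamma$. We ask whether this growth is necessary, and show that it is not: after enumerating polynomially many choices of thresholds, $2^{2^K-2}$ sums suffice for every feasible set and every budget. A doubly exponential number of sums can be necessary.

For fixed $K$ and arbitrary $\Gamma$, this gives pseudo-polynomial algorithms for the unconstrained, selection, knapsack and acyclic shortest path problems, and fully polynomial approximation schemes for selection and acyclic shortest paths. For spanning trees we obtain randomized algorithms of both kinds if $K=2$, and prove strong NP-hardness for every $K\ge3$.

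## 1. Introduction

A combinatorial optimization problem asks for a vector $x$ in a set $\mathcal X\subseteq\{0,1\}^n$ that minimizes $c^\top x$. A standard model for uncertain costs is the discrete budgeted set
$$
\mathcal U^\Gamma=\Big\{c:\ c_i=\hat c_i+\delta_id_i,\ \delta\in\{0,1\}^n,\ \sum_{i\in[n]}\delta_i\le\Gamma\Big\},
$$
where $[n]=\{1,\dots,n\}$. We assume that the nominal costs $\hat c_i$, the deviations $d_i\ge0$ and the budget $0\le\Gamma\le n$ are integers. Write $(t)_+=\max\{t,0\}$ and $D=\{0,d_1,\dots,d_n\}$. Bertsimas and Sim [3] showed that
$$
\max_{c\in\mathcal U^\Gamma}c^\top x=\min_{\theta\in D}\Big(\Gamma\theta+\sum_{i\in[n]}\big(\hat c_i+(d_i-\theta)_+\big)x_i\Big).\tag{1}
$$
Once the threshold $\theta$ has been guessed, a single sum over the items therefore determines the worst case of $x$, however large $\Gamma$ is.

In the min-max-min approach of Buchheim and Kurtz [4], one prepares a tuple $\mathbf x=(x^{(1)},\dots,x^{(K)})$ and selects its best member in each scenario. The resulting problem is
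$$
\min_{\mathbf x\in\mathcal X^K}cost(\mathbf x),\qquad cost(\mathbf x)=\max_{c\in\mathcal U^\Gamma}\ \min_{k\in[K]}c^\top x^{(k)}.\tag{M$^3$}
$$
Goerigk, Kurtz and Poss [10] proved that it is NP-hard already for $K=2$ and $\mathcal X=\{0,1\}^n$. They also gave a dynamic program for the unconstrained, selection and knapsack problems. Its labels record the $\Gamma$ largest deviations in several groups of items, so it is pseudo-polynomial only if $\Gamma$ is fixed as well as $K$. Comparing these labels with (1) raises the question studied here: *does the number of quantities that one has to record about $K$ solutions need to grow with $\Gamma$?*

For the continuous budgeted set, where $\delta\in[0,1]^n$, the adversary solves a linear program. Chassein and Goerigk [7] used its dual to reduce the problem, for fixed $K$, to polynomially many subproblems whose objective is a single sum over the items. Tan and Gao [14] recently determined the optimal order of the number of candidate dual solutions. Such subproblems are trivial for $\mathcal X=\{0,1\}^n$, so no reduction of this form exists for $\mathcal U^\Gamma$ unless P = NP. Pseudo-polynomial algorithms are known for a constant number of explicit scenarios [1, 5], but $\mathcal U^\Gamma$ can contain exponentially many.

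We replace linear programming duality by Doignon's integer version of Helly's theorem [8]. That theorem is a known source of optimality certificates in convex integer programming [2]. Kurtz [12] used a continuous Helly-type argument for a different purpose, namely to bound the number of solutions that need to be prepared. Our observation is that the adversary's problem has a certificate of constant size, which can be guessed before the solutions are chosen and depends on them only through sums over the items.

In Section 2 we extend (1) to $K$ solutions, using $2^{2^K-2}$ sums. This is one sum for $K=1$ and four for $K=2$. We also show that $2^{2^{K-4}-1}$ sums can be necessary, and that evaluating $cost(\mathbf x)$ takes doubly exponential time in $K$ under the Exponential Time Hypothesis. Section 3 derives the complexity of (M³) for fixed $K$ when $\Gamma$ is part of the input. In particular, it addresses weak versus strong NP-hardness for spanning trees and assignments, which the complexity table of [10] leaves unspecified. Section 4 concludes.

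## 2. Decomposition and lower bounds

### 2.1. A constant number of sums

Fix a tuple $\mathbf x$. The *pattern* of item $i$ is $J_i(\mathbf x)=\{k\in[K]:x^{(k)}_i=1\}$. Let $\mathcal J$ be the family of nonempty subsets of $[K]$, and let $S_J$ be the set of items with pattern $J$. For an integer $t\ge 0$, let $f_J(t)$ be the sum of the $t$ largest deviations in $S_J$, or of all of them if $t>|S_J|$. An *allocation* is an element of
$$
\mathcal A=\Big\{a\in\mathbb Z_{\ge0}^{\mathcal J}:\sum_{J\in\mathcal J}a_J=\Gamma\Big\}.
$$
Items with the same pattern affect the same solutions, so within $S_J$ the adversary raises the largest deviations first. As each $f_J$ is non-decreasing, unused budget can be allocated arbitrarily. Hence
$$
cost(\mathbf x)=\max_{a\in\mathcal A}\min_{k\in[K]}F_k(a),\qquad F_k(a)=\hat c^\top x^{(k)}+\sum_{J\ni k}f_J(a_J).\tag{2}
$$
Since $|\mathcal A|\le(n+1)^{2^K-2}$, this evaluates $cost(\mathbf x)$ in polynomial time for fixed $K$.

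As in (1), every $\theta\ge0$ satisfies
$$
f_J(t)\le t\theta+\sum_{i\in S_J}(d_i-\theta)_+.\tag{3}
$$
Equality holds if $\theta$ is the $(t+1)$-th largest deviation in $S_J$, or if $\theta=0$ and $t\ge|S_J|$. For $0<t<|S_J|$, equality holds only if $\theta$ lies between the $t$-th and the $(t+1)$-th largest deviation.

A *cut* $\tau$ consists of an index $k\in[K]$ and a threshold $\theta_J\in D$ for every $J\ni k$. There are at most $K(n+1)^{2^{K-1}}$ cuts, and the set of cuts does not depend on $\mathbf x$. For a cut $\tau$, define
$$
w_\tau(i,J)=\begin{cases}\hat c_i+(d_i-\theta_J)_+&\text{if }k\in J,\\0&\text{otherwise,}\end{cases}
$$
$$
y_\tau(\mathbf x)=\sum_{i\in[n]}w_\tau\big(i,J_i(\mathbf x)\big),\qquad \ell_\tau(a)=\sum_{J\ni k}\theta_Ja_J .
$$
Summing (3) over the patterns that contain $k$ gives
$$
F_k(a)=\min\{y_\tau(\mathbf x)+\ell_\tau(a):\ \tau\text{ is a cut with index }k\}\qquad\text{for }a\in\mathcal A.\tag{4}
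$$
For a list $T$ of cuts, let
$$
cost_T(\mathbf x)=\max_{a\in\mathcal A}\ \min_{\tau\in T}\big(y_\tau(\mathbf x)+\ell_\tau(a)\big).\tag{5}
$$
This value depends on $\mathbf x$ only through the *label* $(y_\tau(\mathbf x))_{\tau\in T}$, and each entry of the label is a sum over the items.

We use Doignon's theorem [8]: *if finitely many convex subsets of $\mathbb R^m$ have no common integer point, then some subfamily of at most $2^m$ of them has no common integer point.*

**Theorem 1.** *Let $h=2^{2^K-2}$. Every tuple $\mathbf x$ of $K$ solutions satisfies*
$$
cost(\mathbf x)=\min\{cost_T(\mathbf x):\ T\text{ is a list of }h\text{ cuts}\}.
$$

*Proof.* By (2) and (4), the list of all cuts gives the value $cost(\mathbf x)$. Omitting cuts cannot decrease (5), so $cost_T(\mathbf x)\ge cost(\mathbf x)$ for every $T$.

For each cut $\tau$, consider the convex set
$$
C_\tau=\Big\{a\in\mathbb R_{\ge0}^{\mathcal J}:\ \sum_Ja_J=\Gamma,\ \ y_\tau(\mathbf x)+\ell_\tau(a)>cost(\mathbf x)\Big\}.
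$$
By (2) and (4), these sets have no common integer point. Deleting one coordinate identifies the hyperplane $\sum_Ja_J=\Gamma$ with $\mathbb R^{2^K-2}$, and its integer points with $\mathbb Z^{2^K-2}$. Doignon's theorem yields a list $T$ of $h$ cuts, possibly with repetitions, whose sets $C_\tau$ have no common integer point. Thus for every $a\in\mathcal A$ some $\tau\in T$ satisfies $y_\tau(\mathbf x)+\ell_\tau(a)\le cost(\mathbf x)$. This means that $cost_T(\mathbf x)\le cost(\mathbf x)$. ∎

For $K=1$ there is only one allocation, $h=1$, and Theorem 1 is exactly (1). For $K=2$ there are $O(n^8)$ lists, and each label has four entries.

### 2.2. Doubly exponential lower bounds

The adversary faces only $K$ solutions, so one might expect far fewer cuts to suffice. The next theorem shows that the smallest valid choice of $h$ satisfies $\log_2h=\Theta(2^K)$.

**Theorem 2.** *Let $K\ge5$ and $r=2^{K-4}-1$. There are an instance and a tuple $\mathbf x$ of $K$ solutions such that every list $T$ with $cost_T(\mathbf x)=cost(\mathbf x)$ contains at least $2^r$ cuts.*

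*Proof.* We construct a separable concave function with $2^r$ maximizers on a lattice. We then describe the lattice by one congruence and force the adversary to satisfy it. The data will be rational and can be scaled to integers.

*The lattice.* Put $m=2r+1=2^{K-3}-1$, $v=(2,4,\dots,2^r)$ and $N=v^\top v$. For $b\in\mathbb Z^r$ let
$$
z(b)=\big(v^\top b,\ \ Nb-(v^\top b)v,\ \ b\big)\in\mathbb Z^m,
$$
and let $\Lambda$ be the set of these vectors. Define
$$
g(z)=\sum_{j=1}^mg_j(z_j)=-Nz_1^2-\sum_{j=2}^{r+1}z_j^2+N^2\sum_{j=r+2}^mz_j .
$$
Each $g_j$ is concave with $g_j(0)=0$, and $g_1$ is strictly concave. From $\|Nb-(v^\top b)v\|^2=N^2\|b\|^2-N(v^\top b)^2$ we obtain
$$
g(z(b))=N^2\sum_{l\in[r]}(b_l-b_l^2)\le0,\quad\text{with equality for }b\in\{0,1\}^r.\tag{6}
$$

Choose an integer $u$ with $u>\|z(b)\|_\infty$ for all $b\in\{0,1\}^r$. The set $\Lambda$ consists of the integer solutions of $r+1$ homogeneous linear equations with integer coefficients. Multiply these equations by distinct powers of a sufficiently large integer and add them. The result is one equation $\omega^\top z=0$ with the same integer solutions in $[-u,u]^m$. For $P=1+u\sum_j|\omega_j|$ we have
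$$
z\in\Lambda\iff P\text{ divides }\omega^\top z\qquad\text{for all }z\in\mathbb Z^m\cap[-u,u]^m.\tag{7}
$$

*The numbers.* Let $M\ge2P(2mu+1)$ be a multiple of $m!$, and put $s_j=1+(j+1)M$ for $j\in[m]$. As in Gödel's coding of sequences, these numbers are pairwise coprime: a common prime factor of $s_j$ and $s_{j'}$ would divide $(j-j')M$, and hence $M$. By the Chinese remainder theorem, there is an integer $Q>s_m$ with $Q\equiv\lfloor s_j\omega_j/P\rfloor\pmod{s_j}$ for all $j\in[m]$. The numbers
$$
\Delta_j=\frac{Q-\lfloor s_j\omega_j/P\rfloor}{s_j}+\frac{\omega_j}{P}
$$
satisfy
$$
\Delta_j-\omega_j/P\in\mathbb Z,\qquad Q\le s_j\Delta_j<Q+1,\qquad\Delta_j>1.\tag{8}
$$
Set $u_j=u$ for $j\in[m]$. Add an index $j=0$ with $s_0=Q$, $\Delta_0=1$, $g_0=0$ and $u_0=\lceil u\sum_{j\in[m]}\Delta_j\rceil$.

*The instance.* Name the $K$ solutions $+,-,*,0,1,\dots,K-4$. For $j\in[m]$, let $L_j\subseteq\{0,\dots,K-4\}$ be given by $j=\sum_{k\in L_j}2^k$, and let $L_0=\{*\}$. Define the patterns $J_j^+=L_j\cup\{+\}$ and $J_j^-=L_j\cup\{-\}$, and the positive weights
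$$
\alpha_+=\alpha_-=M+1,\qquad\alpha_*=Q-M-1,\qquad\alpha_k=2^kM\quad(0\le k\le K-4).
$$
Both $J_j^+$ and $J_j^-$ have total weight $s_j$. Put $\sigma=1/(3\sum_k\alpha_k)$, so that $\sigma<1/(2P)$. Choose a rational $\eta>0$ with $\eta\sum_j\max_{|t|\le u_j}|g_j(t)|\le\sigma$. For each $j=0,\dots,m$, create

- $2u_j$ items with pattern $J_j^-$ and deviation $\Delta_j$;
- $2u_j$ items with pattern $J_j^+$ and deviations $\Delta_j+\eta(g_j(t)-g_j(t-1))$ for $t=-u_j+1,\dots,u_j$.

The latter deviations are positive and non-increasing in $t$. All these items have nominal cost zero. Let $\Gamma=2\sum_{j=0}^mu_j$, and let $\bar a$ allocate $u_j$ to each of $J_j^+$ and $J_j^-$. Finally, give each solution one private item with deviation zero. Choose its nominal cost so that $F_+(\bar a)=0$ and $F_k(\bar a)=2\sigma$ for $k\ne+$.

Budget has no effect on other patterns, or beyond the number of items of a pattern. It therefore suffices to consider the amounts $u_j+z_j$ on $J_j^+$ and $u_j+z_j'$ on $J_j^-$, where the integers $z_j,z'_j$ satisfy $|z_j|,|z'_j|\le u_j$ and $\sum_{j=0}^m(z_j+z_j')\le0$. Write $z=(z_1,\dots,z_m)$ and
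$$
R_k=\sum_{j:\,k\in J_j^+}\Delta_jz_j+\sum_{j:\,k\in J_j^-}\Delta_jz_j'.
$$
By construction,
$$
F_+=R_++\eta g(z),\qquad|\eta g(z)|\le\sigma,\qquad\sigma\le F_k-R_k\le3\sigma\quad(k\ne+).\tag{9}
$$

*The worst case is zero.* Suppose that $F_k>0$ for all $k$. By (8), (9) and $s_0\Delta_0=Q$,
$$
(M+1)F_+\le\sum_k\alpha_kF_k\le\sum_{j=0}^ms_j\Delta_j(z_j+z_j')+1\le Q\sum_{j=0}^m(z_j+z'_j)+2mu+1\le2mu+1 .
$$
Hence $0<F_+<1/(2P)$, and so $|R_+|<1/P$. By (8), $R_+$ differs from $\omega^\top z/P$ by an integer. It follows that $R_+=0$ and that $P$ divides $\omega^\top z$. Now (7) and (6) give $F_+=\eta g(z)\le0$, a contradiction. Thus $cost(\mathbf x)\le0$.

For $b\in\{0,1\}^r$, take $z=z(b)$, $z_0=-\sum_{j\in[m]}\Delta_jz_j$, and $z_j'=-z_j$ for $j=0,\dots,m$. The number $z_0$ is an integer by (7) and (8), and $|z_0|\le u_0$. This defines an allocation $a^b$ at which every $R_k$ vanishes. By (6) and (9), $F_+(a^b)=0$ and $F_k(a^b)>0$ for $k\neq +$. Hence $cost(\mathbf x)=0$.

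*Counting cuts.* Let $cost_T(\mathbf x)=0$. For each $b\in\{0,1\}^r$, some $\tau\in T$ satisfies $y_\tau(\mathbf x)+\ell_\tau(a^b)\le0$. By (4), this cut has index $+$ and attains equality in (3) for each of its patterns. For the pattern $J_1^+$, equality forces
$$
\Delta_1-\eta N(2v^\top b+1)\le\theta_{J_1^+}\le\Delta_1-\eta N(2v^\top b-1).
$$
The $2^r$ numbers $v^\top b$ are distinct even integers, so these intervals are pairwise disjoint. Hence $T$ contains $2^r$ different cuts. ∎

Theorem 2 concerns cuts only, but the double exponential also appears in a statement about arbitrary algorithms. Evaluating $cost(\mathbf x)$ was shown to be NP-hard in [10] by a reduction from set cover with one solution per element. Logarithmically many solutions are in fact enough.

**Theorem 3.** *Evaluating $cost(\mathbf x)$ is NP-hard even if $K=O(\log n)$. It can be done in time $2^{2^{O(K)}}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the first factor cannot be replaced by $2^{2^{o(K)}}$.*

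The proof pairs patterns in the same way as above and is given in Appendix A.

## 3. Complexity results

Throughout this section, $K\ge2$ is fixed and $\Gamma$ is part of the input. Graphs may have parallel edges. The max-min-max knapsack problem is written as (M³) by negating the profits. Table 1 collects the results, where the approximation schemes assume $\hat c\ge0$. For shortest paths in general graphs, strong NP-hardness is already known [10].

| Problem | Known from [10] | This paper | Theorems |
|---|---|---|---|
| Unconstrained, knapsack | NP-hard; pseudo-polynomial for fixed $\Gamma$ | pseudo-polynomial | 6 |
| Selection | NP-hard; pseudo-polynomial for fixed $\Gamma$ | pseudo-polynomial, FPTAS | 6, 8 |
| Acyclic shortest path | – | pseudo-polynomial, FPTAS | 6, 8 |
| Spanning tree, $K=2$ | NP-hard | pseudo-polynomial, FPTAS (both randomized) | 7, 8 |
| Spanning tree, $K\ge3$ | NP-hard | strongly NP-hard | 4 |
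| Assignment | NP-hard | strongly NP-hard | 5 |

*Table 1: Problem (M³) for fixed $K$ and arbitrary $\Gamma$.*

### 3.1. Strongly NP-hard cases

**Theorem 4.** *For every fixed $K\ge3$, Problem (M³) for spanning trees is NP-hard even if all nominal costs and deviations are non-negative integers bounded by a constant depending only on $K$. The same holds for the continuous budgeted set.*

*Proof.* Write $\alpha(J)=\sum_{k\in J}\alpha_k$. Consider a graph with positive edge *demands* $r_e$. Call it *balanced* if there are $K$ spanning trees with patterns $J_e$, a probability vector $\alpha\in\mathbb R^K$ and a number $\lambda$ such that $\alpha(J_e)=\lambda r_e$ for every edge $e$. We first show that this property is NP-hard to recognize, and then express it through (M³).

*Balanced graphs.* We reduce from the directed Hamiltonian $s$–$t$ path problem [9], using its classical description by three matroids. Let $A$ be the arc set. We may assume that the digraph is weakly connected, that $s$ is its only source, and that $t$ is its only sink. Define three connected multigraphs with edge set $A$:

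- In $G_1$, the arcs leaving a given vertex form a cycle, possibly a loop. All these cycles share one vertex and are otherwise disjoint.
- $G_2$ is a star in which the arcs entering a given vertex form one class of parallel edges.
- $G_3$ is the underlying undirected multigraph.

A set $H\subseteq A$ is a Hamiltonian $s$–$t$ path if and only if $A\setminus H$ is a spanning tree of $G_1$ and $H$ is a spanning tree of both $G_2$ and $G_3$. Indeed, the first two conditions prescribe the out-degrees and in-degrees, and the third excludes cycles.

Let $\beta=(3,1,2,7,\dots,7)\in\mathbb Z^K$ and $B=\sum_k\beta_k$. To build a graph $G$, start with $|A|$ vertex-disjoint edges of demand 3, identified with $A$. Each $G_k$ arises from this matching by merging groups of vertices. Let $E_k$ be a forest of new edges that consists of one path through each such group. For $H\subseteq A$, the set $E_k\cup H$ is a spanning tree on the $2|A|$ vertices exactly when $H$ is a spanning tree of $G_k$. Complete $G$ as follows.

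1. Add $E_2$ with demands 1, and $E_3$ with demands 2.
2. Add $E_1$, subdivide each of its edges, and give the two halves demands 4 and 5.
3. If $K\ge4$, add a spanning tree of new edges with demands $7(K-3)$.
4. Attach one new vertex by $K$ parallel edges with demands $\beta_1,\dots,\beta_K$.

Suppose that $G$ is balanced. Each tree uses exactly one edge from Step 4. Hence $\lambda=1/B$, and the patterns of these $K$ edges are nonempty and disjoint. They are therefore singletons, and after renumbering the trees we have $\alpha=\beta/B$. Thus $\beta(J_e)=r_e$ for all $e$, which leaves the following possibilities for the remaining edges.

| Demand | 1 | 2 | 3 | 4 | 5 | $7(K-3)$ |
|---|---|---|---|---|---|---|
| Pattern | $\{2\}$ | $\{3\}$ | $\{1\}$ or $\{2,3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{4,\dots,K\}$ |

Let $H\subseteq A$ be the set of edges with pattern $\{2,3\}$, and disregard the vertex from Step 4. Tree 1 is a subdivision of $E_1\cup(A\setminus H)$. Trees 2 and 3 are $E_2\cup H$ and $E_3\cup H$, with the subdivision vertices attached as leaves. So $H$ is a Hamiltonian path. Conversely, a Hamiltonian path $H$ defines $K$ spanning trees through the same patterns, and these balance $G$.

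*The robust instance.* Glue an even number $N$ of copies of $G$ together at one vertex. Let the resulting graph have $n$ edges and vertex set $V$. With $L=B!$, set
$$
d_e=2L/r_e,\qquad\hat c_e=L-d_e/2,\qquad\Gamma=n/2,\qquad R=L(|V|-1).
$$
Let $\overline{cost}$ denote the objective for the continuous budgeted set. The sum of the $n/2$ largest of $n$ numbers $\xi_e$ equals $\frac12\sum_e\xi_e+\frac12\min_\theta\sum_e|\xi_e-\theta|$. Apply this to $\xi_e=d_e\alpha(J_e)$, and note that $\sum_e\alpha(J_e)=|V|-1$. The minimax theorem then gives
$$
\overline{cost}(\mathbf x)=R+\frac12\min_{\alpha,\theta}\sum_e\big|d_e\alpha(J_e)-\theta\big|,\tag{10}
$$
where $\alpha$ ranges over the probability vectors and $\theta$ over $\mathbb R$.

The linear program of the continuous adversary has $n+1$ variables, and $K+1$ constraints besides $0\le\delta_e\le1$. An optimal vertex thus has at most $K$ fractional entries $\delta_e$. Rounding them down shows that
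$$
\overline{cost}(\mathbf x)-2KL\le cost(\mathbf x)\le\overline{cost}(\mathbf x).\tag{11}
$$

If $G$ is balanced, use the balancing trees in every copy. By (10) and (11), both objectives are at most $R$.

Now suppose that $G$ is not balanced. Any tuple $\mathbf x$ restricts to $K$ spanning trees in each copy. Let $\Pi$ be the set of pairs $(r_e,J_e)$ that occur in one copy. The value
$$
\min_{\alpha,\theta}\sum_{(r,J)\in\Pi}\big|2L\alpha(J)/r-\theta\big|
$$
is the optimum of a linear program. It is therefore attained, and it is positive because $G$ is not balanced. There are only finitely many sets $\Pi\subseteq[B]\times2^{[K]}$, so this value is at least some $\gamma>0$ that depends only on $K$. Each copy contributes at least $\gamma$ to the sum in (10). Choosing the constant $N>4KL/\gamma$, we conclude from (11) that both objectives exceed $R$. ∎

Under the continuous budgeted set, two spanning trees can be optimized in polynomial time [7]. Theorem 4 therefore also identifies the first hard value of $K$ in that model.

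**Theorem 5.** *For every fixed $K\ge2$, Problem (M³) for the assignment problem is strongly NP-hard, even if $\Gamma=K-1$.*

The proof adapts the shortest path reduction of [10] and is given in Appendix A.

### 3.2. Pseudo-polynomial algorithms

Theorem 1 suggests the following scheme.

> **Algorithm 1.** *Input:* $\mathcal X$, $\mathcal U^\Gamma$, $K$.
>
> 1. For every list $T$ of $h=2^{2^K-2}$ cuts, compute all labels $(y_\tau(\mathbf x))_{\tau\in T}$ with $\mathbf x\in\mathcal X^K$, and store one tuple for each label.
> 2. Evaluate (5) for every list and each of its labels.
>
> *Output:* a stored tuple for which this value is smallest.

By Theorem 1, the smallest value found is the optimal value of (M³). The returned tuple is optimal because $cost(\mathbf x)\le cost_T(\mathbf x)$. The numbers of lists and allocations are polynomial in $n$. With $W=\max\{1,\max_i(|\hat c_i|+d_i)\}$, there are at most $(2nW+1)^h$ labels per list. It remains to implement Step 1.

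**Theorem 6.** *Let $K$ be fixed and $\Gamma$ be part of the input. For the unconstrained problem, the selection problem and the shortest path problem in acyclic digraphs, (M³) can be solved in time polynomial in $n$ and $W$. For the knapsack problem with capacity $C$, it can be solved in time polynomial in $n$, $W$ and $C$.*

*Proof.* Fix $T$, and write $w(i,J)=(w_\tau(i,J))_{\tau\in T}$. For the knapsack problem, process the items one at a time. A state consists of a partial label and the $K$ current loads, all initially zero. For item $i$, try each $J\subseteq[K]$. Add $w(i,J)$ to the label, add the weight of the item to the loads indexed by $J$, and discard the state if a load exceeds $C$. Keep one partial tuple per state. Each stage has at most $(2nW+1)^h(C+1)^K$ states, and the final states give exactly the required labels.

For the selection of $p$ items, use unit weights and capacity $p$, and keep the final states in which all loads equal $p$. For the unconstrained problem, omit the loads.

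For acyclic digraphs we use the standard technique of advancing several paths in topological order; see, e.g., [13]. Assume that every vertex lies on an $s$–$t$ path. A state consists of a partial label and the current endpoints of the $K$ paths, initially all equal to $s$. Let $v$ be the earliest endpoint. If $v\neq t$, extend all paths that end in $v$ by one arc each, in all possible ways. No path can visit $v$ later, so this fixes the pattern $J$ of every arc $i$ leaving $v$, and we add the vectors $w(i,J)$ to the label. Unused arcs contribute $w(i,\emptyset)=0$. The numbers of states and transitions are polynomial in $n$ and $W$, and the states with all endpoints at $t$ give the required labels. ∎

For example, the selection problem with $K=2$ is solved in $O(n^{15}W^4)$ arithmetic operations for every $\Gamma$. We do not claim that these algorithms are practical.

For spanning trees we use the algorithm of Camerini, Galbiati and Maffioli [6] for exact linear matroid parity. Its input is an integer matrix of full row rank whose columns are partitioned into pairs, non-negative integer weights on the pairs, and a target. If some column basis is a union of pairs whose total weight equals the target, the algorithm finds such a basis with probability at least $1/2$. Its running time is polynomial in the encoding length of the matrix and in the largest weight.

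**Theorem 7.** *For spanning trees with $K=2$ and arbitrary $\Gamma$, a randomized algorithm finds an optimal solution of (M³) with probability at least $1/2$, in time polynomial in $n$ and $W$.*

*Proof.* Fix a list $T$ of four cuts, and number the edges $e=1,\dots,n$. Let $b_e$ be the column of $e$ in the signed incidence matrix of the graph with one row deleted. For $q\in\{0,\dots,\lfloor n/2\rfloor\}$, let $v_e=(1,e,\dots,e^{2q-1})$, which is the empty vector if $q=0$. Any $2q$ of the vectors $v_e$ form a basis of $\mathbb Q^{2q}$. Put
$$
b_e^1=(b_e,0,0),\qquad b_e^2=(0,b_e,0),\qquad b_e^3=(0,0,v_e).
$$
For each edge $e$, create the three column pairs $\{b_e^1,b_e^3\}$, $\{b_e^2,b_e^3\}$ and $\{b_e^1,b_e^2\}$. They represent the patterns $\{1\}$, $\{2\}$ and $\{1,2\}$, and carry the corresponding weight vectors $w(e,J)\in\mathbb Z^4$.

Any two pairs of the same edge contain equal columns, so a basis contains at most one of them. By the block structure, the bases made of pairs correspond exactly to the ordered pairs of spanning trees whose symmetric difference has size $2q$. The weight of such a basis is the label of the two trees. Every pair of trees occurs for some $q$.

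For given $q$, all these bases contain the same number of pairs, and this number is at most $n$. We may therefore add $W$ to every weight entry and encode the four entries as the digits of one integer in base $2nW+1$. No carries occur in the weight of a basis.

In Step 1 of Algorithm 1, run the algorithm of [6] for every $q$ and every candidate label, and verify each output. The result is optimal whenever one particular call succeeds, namely the call for an optimal tuple and the list that Theorem 1 provides for it. ∎

### 3.3. Approximation schemes

The usual scaling argument now applies, provided that large numbers are capped first.

**Theorem 8.** *Let $K$ be fixed, $\hat c\ge0$, and $\Gamma$ be part of the input. Problem (M³) has an FPTAS for selection and for shortest paths in acyclic digraphs. For spanning trees with $K=2$, it has a randomized FPTAS with success probability at least $1/2$.*

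*Proof.* Let $0<\varepsilon<1$. Consider $U=1,2,4,\dots$ up to the first power of two that is at least $nW$. For each $U$, put $\rho=\varepsilon U/(4n)$ and replace every nominal cost and every deviation $t$ by $\lfloor\min\{t,2U\}/\rho\rfloor$. The new numbers are at most $8n/\varepsilon$, so Theorem 6 or 7 solves the rounded instance in time polynomial in $n$ and $1/\varepsilon$. Evaluate the resulting tuples in the original instance by (2), and return the best one.

Let $opt$ be the optimal value, and consider the smallest $U$ in the sequence with $U\ge opt$. After multiplication by $\rho$, the rounded data are at most the original data. For every choice $\delta$ of the adversary, the tuple computed for $U$ therefore contains a solution whose rescaled rounded cost is at most $opt\le U$. No capped number contributes to this cost, since it would contribute more than $2U-\rho>U$. At most $2n$ numbers contribute, so the true cost of this solution is at most $opt+2n\rho=opt+\varepsilon U/2$.

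If $opt\ge1$, then $U\le2\,opt$ and the bound is at most $(1+\varepsilon)\,opt$. If $opt=0$, then $U=1$, and the true cost is a non-negative integer below 1. ∎

The knapsack problem cannot be added to this theorem, since it has no FPTAS unless P = NP [10].

## 4. Conclusion

The theorem of Bertsimas and Sim extends to $K$ prepared solutions under discrete budgeted uncertainty. Its single sum is replaced by a number of sums that is independent of the dimension and the budget, and the optimal number is $2^{\Theta(2^K)}$. This removes the budget from the exponent of the known dynamic programs. For spanning trees, two solutions admit a randomized FPTAS, whereas three make the problem strongly NP-hard. We leave open whether the algorithm for two trees can be derandomized, and whether the enumeration for $K=2$ can be reduced far enough to be useful in computations.

## Appendix A. Additional proofs

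*Proof of Theorem 3.* In (2), introduce one variable for the objective and one for each $f_J(a_J)$, and bound the latter by (3) for all $\theta\in D$. This gives an integer program with $p=O(2^K)$ variables and $O(2^Kn)$ constraints. Kannan's algorithm [11] solves it in time $p^{O(p)}$ times a polynomial in its size, which proves the upper bound.

For hardness, we reduce from exact cover by 3-sets [9]. Let $E$ be the ground set and $C_1,\dots,C_\mu$ the sets, where we may assume $|E|\le3\mu$. Choose distinct primes $p_e>\mu+|E|$ for $e\in E$, bounded by a polynomial in $\mu$. Put $\pi_i=\prod_{e\in C_i}p_e$ and $\sigma_i=\sum_{e\in C_i}\pi_i/p_e$. These two integers are coprime.

Among the first $|E|+1$ integers $q\ge2$ with $q\sigma_i\equiv1\pmod{\pi_i}$, each prime $p_e$ divides at most one. Let $q_i$ be one that no $p_e$ divides, and write $q_i\sigma_i=1+t_i\pi_i$. Then
$$
\frac1{\pi_iq_i}+\frac{t_i}{q_i}=\sum_{e\in C_i}\frac1{p_e}.
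$$
Consider the equation
$$
\sum_{i\in[\mu]}\Big(\frac{z_i}{\pi_iq_i}+\frac{z_i'}{q_i}\Big)=\sum_{e\in E}\frac1{p_e},\qquad z_i\in\{0,1\},\quad z_i'\in\{0,\dots,t_i\}.\tag{12}
$$
With $n_e=\sum_{i:e\in C_i}z_i$, it is equivalent to
$$
\sum_e\frac{n_e-1}{p_e}=\sum_i\frac{t_iz_i-z_i'}{q_i}.
$$
An exact cover gives a solution with $z'_i=t_iz_i$. Conversely, no $p_e$ divides a denominator on the right. Any solution therefore has $p_e\mid n_e-1$, and hence $n_e=1$, for all $e$. So (12) is solvable if and only if an exact cover exists.

Rewrite (12) as $\sum_j\zeta_j/s_j=\beta$ in integers $0\le\zeta_j\le u_j$. All $s_j$ and $u_j$ are bounded by a polynomial in $\mu$. Define $L_j$ by the binary expansion $s_j-1=\sum_{k\in L_j}2^k$. Use two solutions $+$ and $-$, and one solution for each binary position $k$. For each $j$, create $u_j$ items with pattern $L_j\cup\{+\}$ and $u_j$ items with pattern $L_j\cup\{-\}$, all with nominal cost zero and deviation $1/s_j$. Set $\Gamma=\sum_ju_j$. Give each solution $k$ a private item with deviation zero and nominal cost $-\beta_k$, where
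$$
\beta_+=\beta,\qquad\beta_-=\sum_j\frac{u_j}{s_j}-\beta,\qquad\beta_k=\sum_{j:\,k\in L_j}\frac{u_j}{s_j}\quad\text{for each binary position }k.
$$
Multiplying by $\prod_js_j$ makes the data integral and of polynomial encoding length. We argue with the unscaled data.

Given a solution $\zeta$, raise $\zeta_j$ items of the first kind and $u_j-\zeta_j$ items of the second kind for each $j$. All $K$ costs are then zero, so $cost(\mathbf x)\ge0$.

Conversely, weight the solutions $+$ and $-$ by 1, and position $k$ by $2^k$. The weighted sum of the nominal costs is $-\Gamma$, and every raised item with positive deviation adds exactly 1 to it. If all $K$ costs are non-negative in some scenario, they must therefore all be zero. The raised items of solution $+$ then give a solution $\zeta$.

Thus $cost(\mathbf x)\ge0$ if and only if an exact cover exists. Moreover, $K=O(\log\mu)=O(\log n)$. Compose this with a polynomial reduction from 3-SAT. An algorithm with factor $2^{2^{o(K)}}$ would then decide 3-SAT on $\nu$ variables in time $2^{\nu^{o(1)}}$, contradicting the Exponential Time Hypothesis. ∎

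*Proof of Theorem 5.* Given a digraph with non-negative integer arc lengths, it is strongly NP-complete to decide whether there are two arc-disjoint $s$–$t$ paths of length at most $L$ each [13]. Delete the arcs entering $s$ or leaving $t$, and add $K-2$ arcs of length zero from $s$ to $t$. The question is now whether $K$ such paths exist.

Build a bipartite graph with vertices $u'$ for $u\ne t$ and $v''$ for $v\ne s$. Each arc $(u,v)$ becomes an edge $u'v''$ whose nominal cost is the length of the arc and whose deviation is $L+1$. For $v\ne s,t$, add an edge $v'v''$ with nominal cost and deviation zero. The arcs of a perfect matching form an $s$–$t$ path and possibly some cycles. Conversely, every $s$–$t$ path extends to a perfect matching by edges of the form $v'v''$. Set $\Gamma=K-1$.

If the $K$ paths exist, every scenario leaves one of their matchings unaffected, so the optimal value is at most $L$. Conversely, consider $K$ matchings with $cost(\mathbf x)\le L$. Each contains at least one arc. If two of them shared an arc, or if one had nominal cost above $L$, then $K-1$ deviations would push all $K$ costs above $L$. The matchings therefore contain $K$ arc-disjoint $s$–$t$ paths of length at most $L$. ∎
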